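\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand\e{\varepsilon}
\newcommand\N{\mathbb{N}}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\sd{\mathbin{\triangle}}
\newcommand\bG{\mathbf{G}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\begin{center}
{\huge Repairable Graphs}\\
\vspace{1em}
Claude. Autonomous unpublished manuscript
\vspace{2em}
\end{center}

\begin{abstract}
A nontrivial sparse random graph cannot be both node-exchangeable and consistent under subselection. Xiang and McCullagh proposed repairing the graph after each deletion, as the Chinese restaurant process does, and asked what their rule allows besides permutations and partitions. Here that question is posed for the class of all repair rules that change a bounded expected number of edges, with hidden variables permitted, and the attainable local statistics are characterized. A law for the neighborhoods of radius $r$ is attainable if and only if it comes from a local limit containing two finite patterns that have the same surroundings and differ in size by one vertex. In particular, a degree distribution with finite mean is attainable if and only if it gives mass to an even integer. For bounded degrees, the least cost of attaining any given law to any given accuracy is determined up to constant factors. Every growth model with bounded increments can be made exchangeable and consistent with $O(\log n)$ repairs per deletion, and this order is already necessary for cubic graphs.
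\end{abstract}

\section{Introduction}

A model for a network of arbitrary size is a sequence $(P_n)$ of distributions on graphs with vertex set $[n]$. It is node-exchangeable if no $P_n$ is affected by relabelling, and consistent if deleting a vertex turns $P_{n}$ into $P_{n-1}$. When deletion means passing to the induced subgraph, the probability of an edge between two given vertices does not depend on $n$, so the model is dense or empty; see \cite{OR}. The familiar ways around this change the symmetry, as in \cite{CF,VR,CD}, or abandon it, as in \cite{SS}.

Xiang and McCullagh \cite{XM} kept the symmetry and changed the meaning of deletion. Their delete-and-repair map removes a vertex $v$ and adds an edge $i\to j$ for each path $i\to v\to j$. The Ewens permutations of the Chinese restaurant process (CRP) are sparse, exchangeable, and consistent under this map. They showed that their permanental graphs are not consistent under it, and asked for further examples. Behind that question lies a wider one: which sparse networks can be made consistent by \emph{some} way of repairing? The calculation below shows that the size of the repair has to be part of the question.

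\begin{proof}[Calculation]
Let $H_n$ be any graph on $[n]$ with no nontrivial automorphism, and let $P_n$ be the law of a uniformly relabelled copy. A copy of $H_n$ determines an ordering of its vertices. To delete $v$, remove it from the ordering and lay $H_{n-1}$ along what is left. This rule commutes with relabelling, does not depend on the order of deletions, and takes $P_n$ to $P_{n-1}$, although $H_n$ and $H_{n-1}$ may be unrelated. It may also rewrite the whole graph, whereas a deletion in the CRP changes at most three edges.
\end{proof}

This paper determines which local statistics are possible when the expected number of changed edges is bounded (Theorem \ref{main}), and, for bounded degrees, what the cost is in general (Theorem \ref{formula}). The class is large: it includes power laws with finite mean, and the statistics of the sparse Erd\H{o}s--R\'enyi graph to any fixed radius. There is nevertheless an obstruction. Graphs that are $4$-regular can be repaired at bounded cost, and graphs that are $3$-regular cannot, even when $o(n)$ vertices are allowed to have other degrees.

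The closest earlier constructions are the virtual permutations of \cite{KOV} and the regular graphs of even degree obtained by superposing them \cite{JP}. The growth rule of \cite{EKMT} handles odd degrees by carrying a spare half-edge, but its outcome depends on the order of arrival. In computer science, the absence of such dependence is called history independence \cite{NT}. Our constructions use a history-independent assignment algorithm analyzed in \cite[Section 2.1]{BKPTW}, and the nearly logarithmic lower bound of Kuszmaul \cite{Ku} for storage allocation is the nearest precedent for Corollary \ref{odd}. Exchanging two patterns of different sizes is a device that goes back to Kesten \cite{Ke}. The main new step is the converse, which extracts such patterns from an arbitrary repair rule. The proofs are collected in Section \ref{proofs}.

\section{Repairable Graphs}

As in \cite{XM}, a graph is a Boolean matrix, that is, a set of ordered pairs of vertices. Write $|G|$ for the number of vertices and $\#G$ for the number of edges. Distances and components ignore direction, and the degree of a vertex is the number of other vertices adjacent to it. A graph is undirected if it is symmetric and has no loops. The general results below also hold, with the same proofs, within the class of undirected graphs.

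\begin{definition}
A \emph{repair system} is a random family $(G_S)$, indexed by the finite sets $S\subset\N$, in which $G_S$ is a graph on $S$ and $(\tau G_S)_S$ has the same law as $(G_{\tau S})_S$ for every permutation $\tau$ of $\N$. With $G_n\doteq G_{[n]}$, its \emph{cost} is
\[
c_n\doteq \E\,\#(G_n\sd G_{n-1}).
\]
The system is \emph{unmarked} if each $G_{n-1}$ is almost surely a deterministic function of $G_n$.
\end{definition}

Suppose that $(P_n)$ is exchangeable, and consistent under a rule that commutes with relabelling and does not depend on the order of deletions. Subselection and delete-and-repair are such rules. Kolmogorov's theorem then gives an unmarked system, in which $G_S$ is what remains of a large $G_n$ after deleting $[n]\setminus S$. In a general system, the rule may also consult hidden marks.

For example, let $\sigma_S$ be the CRP$(\alpha)$ permutation of $S$, let the $U_{ij}$ be independent uniform marks, and put
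\[
G_S\doteq\sigma_S\cup\{(i,j)\in S^2: U_{ij}\le q_{|S|}\},\qquad q_n\doteq\beta_n/(1+\beta_n).
\]
Summing over the permutation gives $\P(G_n=G)\propto\beta_n^{\#G}\operatorname{per}_\alpha(G)$, which is the permanental graph model. For $\beta_n=c/n$ the cost is at most $3+3c$. Thus the sparse model of \cite{XM} is repairable at bounded cost, although not by the Boolean rule.

Fix $r\ge1$. The $r$-ball of a vertex is the rooted subgraph induced on the vertices within distance $r$ of it. Let $\nu_r(G)$ be the law of the isomorphism type of the $r$-ball of a uniform vertex of $G$. It records the degree distribution, the clustering, and the frequency of every connected motif of radius at most $r$. Laws are compared in the $\ell^1$ norm. A system \emph{realizes} a law $\nu$ if $\nu_r(G_n)\to\nu$ in probability and the degree of vertex $1$ in $G_n$ is uniformly integrable. The latter is our sparsity condition; it prevents a vanishing fraction of the vertices from carrying a linear number of edges.

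A \emph{local limit} is a law $\mu$ on rooted, connected, locally finite graphs for which there are finite graphs $H^m$ with $\nu_r(H^m)\to\mu_r$ for every $r$, where $\mu_r$ is the law of the $r$-ball of the root \cite{BS}.

\begin{definition}
An \emph{$r$-switch} consists of finite graphs $A$ and $B$, where $A$ has the vertices of $B$ and one further vertex $v$, together with a set of vertices $Z\ni v$ such that
\begin{enumerate}
\item every edge of $A\sd B$ has both ends in $Z$;
\item every vertex of $A$ is within distance $2r$ of $Z$ in $A$.
\end{enumerate}
Its \emph{size} is $\#(A\sd B)$. The \emph{cores} of $A$ and $B$ are $Z$ and $Z\setminus\{v\}$. An \emph{occurrence} of $A$ in a graph is an isomorphism of $A$ onto the subgraph induced on all vertices within distance $2r$ of the image of the core. Occurrences of $B$, and of components of $A$ or $B$, are defined in the same way. A local limit $\mu$ \emph{admits} the switch if each component of $A$ and each component of $B$ occurs with positive $\mu$-probability.
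\end{definition}

In words, $A$ and $B$ look the same from outside, and one of them holds an extra vertex. The trivial switch has $A$ an isolated vertex and $B$ without vertices.

\begin{theorem}[Bounded Repair]\label{main}
For $r\ge1$ and a law $\nu$ on $r$-balls, the following are equivalent.
\begin{enumerate}
\item[(a)] Some repair system with $\sup_n c_n<\infty$ realizes $\nu$.
\item[(b)] $\nu=\mu_r$ for a local limit $\mu$ that has finite mean degree and admits an $r$-switch.
\end{enumerate}
Moreover, if one system of bounded cost realizes $\mu_r$ for every $r$, then $\mu$ admits an $r$-switch for every $r$.
\end{theorem}

\begin{corollary}\label{degrees}
Let $p$ be a distribution on the nonnegative integers with finite mean, and consider systems of bounded cost with uniformly integrable degrees.
\begin{enumerate}
\item[(i)] There is such a system of undirected graphs whose degree distribution tends to $p$ in probability if and only if $p$ gives mass to an even integer. In that case, for any fixed $r$, it can be chosen to have the limiting $r$-ball law of the configuration model with degree distribution $p$.
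\item[(ii)] Let $p_0=0$. There is such a system of partitions, with the proportion of elements in blocks of size $j$ tending to $p_j$ in probability, if and only if $\gcd\{j:p_j>0\}=1$.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof sketch for Theorem \ref{main}]
A positive density of switches provides many places where a vertex may be present or absent. With that much slack, vertices can be assigned to places so that one deletion moves few of them. Conversely, a single repair is itself an exchange of two patterns, but those patterns might use the $o(n)$ atypical vertices, as a spare half-edge does. An isoperimetric inequality on the cube of all subsets $S$ shows that the neighbors of a vertex usually come from a bounded list that does not depend on $S$. It follows that a typical repair cannot reach a small set of vertices.
\end{proof}

\subsection{The Cost of Consistency}

\begin{definition}
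An \emph{absorber} is a finite graph $H$ with vertex-disjoint occurrences of $A_1,B_1,\dots,A_k,B_k$, where $k\ge1$ and each $(A_i,B_i)$ is an $r$-switch. Its \emph{density} is $\theta(H)\doteq k/|H|$, and $s(H)$ is the largest size of its switches.
\end{definition}

Fix $\Delta$, and consider only graphs with degrees at most $\Delta$. For a law $\nu$ on $r$-balls and $\e>0$, put
\begin{align*}
R(\nu,\e)&\doteq\inf\Big\{\limsup_n c_n:\ (G_S)\text{ is a repair system},\ \limsup_n\E\|\nu_r(G_n)-\nu\|<\e\Big\},\\
\Lambda(\nu,\e)&\doteq\inf\Big\{s(H)+\log\frac1{\theta(H)}:\ H\text{ is an absorber},\ \|\nu_r(H)-\nu\|<\e\Big\}.
\end{align*}
The first infimum ranges over all models and all repair rules, and the second over single finite graphs.

\begin{theorem}[Cost Formula]\label{formula}
There is a constant $K$, depending only on $r$ and $\Delta$, such that for all $\nu$ and $\e$,
\[
K^{-1}\big(1+\Lambda(\nu,\e)\big)\le 1+R(\nu,\e)\le K\big(1+\Lambda(\nu,\e)\big).
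\]
\end{theorem}

The proof of the lower bound also gives a rate at finite $n$.

\begin{corollary}\label{odd}
Consider a system of undirected graphs with degrees at most $\Delta$. If the expected proportion of vertices of even degree in $G_n$ is $O(n^{-\gamma})$ for some $\gamma>0$, then
\[
\max_{m\le n}c_m\ge \frac{\gamma}{K}\log n-O(1),
\]
where $K$ depends only on $\Delta$.
\end{corollary}

This applies to every law on $d$-regular graphs with $d$ odd, one exceptional vertex being allowed when $n$ is odd. For even $d$ the cost can be bounded: join each vertex to the $d/2$ nearest on either side in a random cyclic order. The next result shows that the logarithm is the full price of exchangeability for growth models such as preferential attachment, and that the obstruction in Theorem \ref{main} disappears as soon as the cost is allowed to diverge.

\begin{proposition}\label{upper}
\begin{enumerate}
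\item[(i)] Let $H_n$ be random graphs on $[n]$, defined on one probability space, with $\E\#(H_n\sd H_{n-1})\le a$ for all $n\ge1$. There is a repair system in which $G_n$ has exactly the law of a uniformly relabelled $H_n$, and $c_n\le a(1+8\log n)$.
\item[(ii)] Let $\mu$ be a local limit with finite mean degree, and let $a_n\to\infty$. There is a system that realizes $\mu_r$ for every $r$ and has $c_n\le a_n$ for all large $n$.
\end{enumerate}
\end{proposition}

By Corollary \ref{odd}, the order $\log n$ in (i) is necessary when $H_n$ is built by filling one copy of $K_4$ after another.

\subsection{Rules Without Marks}

All the lower bounds above apply to unmarked systems, and in particular to the map of \cite{XM}. The constructions use marks. For bounded degrees of at least three, the criterion of Corollary \ref{degrees}(i) holds without them, so that consistency has the form $P_{n-1}=P_n\circ\varphi_n^{-1}$ for maps $\varphi_n$ between plain adjacency matrices.

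\begin{theorem}\label{unmarked}
Let $p$ have finite support in $\{3,4,\dots\}$. There is an unmarked system of undirected graphs, with bounded degrees and bounded cost, whose degree distribution tends to $p$ in probability if and only if $p$ gives mass to an even integer.
\end{theorem}

Marks cannot always be removed, whatever the cost.

\begin{proposition}\label{finite}
If an unmarked system realizes $\mu_r$ for every $r$, then $\mu$ gives no mass to finite graphs with two or more vertices. In particular, for $c>0$, no unmarked system has the Erd\H{o}s--R\'enyi$(n,c/n)$ laws for all large $n$.
\end{proposition}

\section{Conclusion}

Sparsity, node-exchangeability and consistency are compatible with a prescribed local statistic, at bounded cost, exactly when some local limit with that statistic has room for one more vertex. For bounded degrees, the cost is governed by the size of the necessary surgery and the logarithm of its rarity. Three questions are left open. For an entire local limit, Theorem \ref{main} gives only a necessary condition, since the cost of our construction may grow with $r$; what is a sufficient one? Which statistics, beyond those in Theorem \ref{unmarked}, are attainable without marks? Finally, our repairs may alter edges far from the deleted vertex. What remains attainable when this is forbidden?

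\section{Proofs}\label{proofs}

We begin with an observation about switches. Every neighbor of $v$ lies in $Z$, and a shortest path from $Z$ uses no edge inside $Z$. Distances from the core are therefore the same in $A$ and $B$. An occurrence of either graph can thus be turned into an occurrence of the other by editing the core, and this does not disturb occurrences disjoint from it. Only the $r$-balls of vertices within distance $r$ of the core are affected, and these lie inside the occurrence. Hence turning $B$ into $A$ changes the vector of counts $|H|\nu_r(H)$ by a vector $z(A,B)$ that depends only on the switch.

For an absorber $H$, create a place for the extra vertex in each occurrence of a $B_i$. These $k$ places, and the $k$ extra vertices in the occurrences of the $A_i$, are called \emph{optional slots}. They form $k$ pairs $O_1,\dots,O_k$. The other $|H|-k$ vertices are \emph{mandatory slots}. For a set $W$ of optional slots, let $H(W)$ be the graph in which an occurrence has the form $A_i$ if its optional slot is in $W$, and the form $B_i$ otherwise. Then
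\begin{equation}\label{additive}
|H(W)|\,\nu_r(H(W))=|H|\,\nu_r(H)+\sum_{i=1}^k\big(|W\cap O_i|-1\big)\,z(A_i,B_i).
\end{equation}

Vertices are assigned to slots by the following procedure. There are some choosers and at least as many items. Each chooser has a priority and each chooser--item pair has a score, all independent and uniform. In order of priority, each chooser takes the free item with the highest score. The next lemma is essentially the argument of \cite[Section 2.1]{BKPTW}.

\begin{lemma}\label{greedy}
Let two instances use the same priorities and scores, and differ by one chooser or by one item. Let $b$ be the larger of their numbers of items, and $f$ the larger of their numbers of items left free. The two sets of items left free differ by one element, and the expected number of common choosers who take different items is at most $\log(b/f)$.
\end{lemma}

\begin{proof}
Condition on the priorities. Once the runs differ, one pool of free items is the other with one item added. If the larger pool has $j$ items, the next chooser acts differently only when it prefers the added item, which has probability $1/j$. In either case the pools again differ by one item. The values of $j$ are distinct and satisfy $f<j\le b$, so their reciprocals sum to at most $\log(b/f)$.
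\end{proof}

\begin{lemma}\label{build}
Let $H^1,H^2,\dots$ be absorbers whose switches come from one finite list and have size at most $s$. Suppose that $\#H^m\le\lambda|H^m|$, $\theta(H^m)\le1/4$, $\nu_r(H^m)\to\nu$ and $|H^m|=o(m)$. Let $m(n)$ be the least $m$ with $|H^1|+\dots+|H^m|\ge n$, and put $\theta_n\doteq\min_{m\le m(n)}\theta(H^m)$. There is a repair system with $\nu_r(G_n)\to\nu$ in probability and
\[
c_n\le K\big(s+\lambda\log(1/\theta_n)\big)\qquad\text{for all large }n,
\]
where $K$ is absolute. If the degrees of the $H^m$ are uniformly integrable, or at most $\Delta$, then so are those of the $G_n$.
\end{lemma}

The condition $|H^m|=o(m)$ can always be arranged by repeating terms.

\begin{proof}
A \emph{unit} is a mandatory slot or a pair $O_i$, so $H^m$ has $|H^m|$ units. List the units of $H^1$ in a uniformly random order, then those of $H^2$, and so on. For a set $S$ of size $n$, use the first $n$ units, and let $k$ be the number of pairs among them. First the $n-k$ mandatory slots choose vertices of $S$. Then the $k$ remaining vertices choose among the $2k$ optional slots. The two stages use independent priorities and scores, which are the same for every $S$. Let $W$ be the set of occupied optional slots. Take the disjoint union of the $H^m(W)$, restrict it to the occupied slots, and transfer it to $S$. This defines $G_S$. The family is a repair system because the variables attached to different vertices are independent and identically distributed.

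Since $k\ge m(n)-1$, the last absorber used has $o(k)$ units. For large $n$ we therefore have $\theta_n/2\le k/n\le1/3$. Given the list, $W$ is by symmetry a uniform half of the $2k$ optional slots. For each of the finitely many kinds of switch, the sum of the coefficients in \eqref{additive} over the completed absorbers has mean zero and variance $O(n)$. Hence $\nu_r(G_n)\to\nu$ in probability. A switch raises a degree by at most $s$, which preserves uniform integrability. A core vertex always has the degree of a vertex in one of the original occurrences, which preserves the bound $\Delta$.

To estimate the cost, condition on the list and pass from $[n-1]$ to $[n]$ as follows. If the $n$th unit is mandatory, add the vertex and then the slot. If it is a pair, add its slots one at a time and then the vertex. At most two of these steps affect the first stage, and in each of them $b\le n$ and $f\ge k$. By Lemma \ref{greedy}, at most $2\log(n/k)$ old mandatory slots change occupant on average. There are at least $n/2$ such slots and they play symmetric roles, so each changes with probability at most $4n^{-1}\log(n/k)$. Each step alters the second stage by one chooser or one item, with $b\le2k$ and $f\ge k$. Conditioning on the first stage and using the lemma again, $O(1)$ optional slots change their contents on average.

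Let the weight of a slot be the number of edges that meet it in at least one $H^m(W)$. An optional slot has weight at most $s$. The slots in use have total weight $O(\lambda n+sk)$, and, averaging over the list, the $n$th unit has expected weight $O(\lambda+s)$. An edge of $G_n\sd G_{n-1}$ either meets a slot that is new or has changed contents, or belongs to a switch that has changed form. The old mandatory slots contribute $O((\lambda+sk/n)\log(n/k))$ to the cost, and the rest contributes $O(\lambda+s)$. The bound follows from $(k/n)\log(n/k)\le1$ and $\theta_n\le1/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, (b) implies (a)]
Choose finite graphs $H^m$ converging to $\mu$, with $|H^m|\to\infty$. Disconnect every vertex of degree greater than $\Delta_m$ from its neighbors. If $\Delta_m\to\infty$ slowly enough, the graphs still converge to $\mu$ and their mean degrees converge to that of $\mu$. Their degrees are then uniformly integrable.

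There are $t\ge1$ and $M$ such that, for each component of $A$ or $B$, the following has positive $\mu$-probability: the component occurs within distance $t$ of the root, and the $(2t+1)$-ball of the root has at most $M$ vertices. For large $m$, a fraction of the vertices of $H^m$ that is bounded away from zero has the same property. Select such vertices greedily, for all the components, at mutual distances greater than $2t+1$. Each selection excludes at most $M$ vertices, so for some fixed $0<\theta<1/4$ we obtain $\lceil\theta|H^m|\rceil$ occurrences of every component. They are disjoint and nonadjacent, and so assemble into that many occurrences of $A$ and of $B$. Apply Lemma \ref{build}.
\end{proof}

The lower bounds use the following notation. Fix $N$ and put $\bG\doteq(G_S)_{S\subset[N]}$. Let $x\in\{0,1\}^N$ be uniform and independent of $\bG$, let $G_x$ be the graph indexed by $\{i:x_i=1\}$, and let $x^v$ be $x$ with coordinate $v$ flipped. An absent vertex is regarded as having no neighbors. With $m\sim1+\text{Binom}(N-1,1/2)$ independent of the system, put
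\[
\bar c\doteq\E c_m=\E\#(G_x\sd G_{x^v}),\qquad \bar\nu_r\doteq\E\nu_r(G_m).
\]
Thus $\bar\nu_r$ is the law of the $r$-ball of a given vertex in $G_x$, conditional on its presence.

\begin{proof}[Proof of Theorem \ref{main}, (a) implies (b), and the last assertion]
Suppose only that $c_n\le C$ and that the degrees are uniformly integrable. We show that along a subsequence of $N$ the laws $\bar\nu_r$ converge to $\mu_r$ for all $r$, where $\mu$ is a local limit that has finite mean degree and admits an $r$-switch for every $r$. Both assertions follow.

\emph{Step 1: small sets have small neighborhoods.} Let $\kappa(t)$ be the supremum over $n$ of $\E[\deg(1);\deg(1)>t]$ in $G_n$, so that $\kappa(t)\to0$. For any random set $Q\subset[N]$, the expected number of vertices that are in $Q$ or adjacent to it in $G_x$ is at most
\begin{equation}\label{small}
(1+t)\,\E|Q|+\kappa(t)N.
\end{equation}
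Iterating, the expected proportion of vertices within a fixed distance of a vertex of degree greater than $\Delta$ tends to zero as $\Delta\to\infty$, uniformly in $N$. The laws $\bar\nu_r$ are therefore tight for each $r$ (compare \cite{BLS}). Pass to a subsequence along which they all converge, and let $\mu$ be the limit. Its mean degree is finite by Fatou's lemma. It is a local limit, since a finite mixture of uniformly rooted finite graphs is approximated by a disjoint union of copies of them.

\emph{Step 2: neighbors come from short lists.} We claim that for each $\gamma>0$ there are $M$, independent of $N$, and an undirected graph $F$ on $[N]$, depending only on $\bG$ and with degrees at most $M$, such that
\begin{equation}\label{hull}
\E\,\big|\{u:\text{some neighbor of $u$ in $G_x$ is not a neighbor of $u$ in $F$}\}\big|\le\gamma N.
\end{equation}
The edge-isoperimetric inequality \cite{Ha} states that a set $X\subset\{0,1\}^N$ of density $q$ satisfies $\sum_v\P(x\in X,\,x^v\notin X)\ge q\log_2(1/q)$. Given $\bG$, let $\Gamma_u(x)$ be the set of neighbors of $u$ in $G_x$, and let $q_u(x)$ be the density of the level set of $\Gamma_u$ that contains $x$. Summing the inequality over level sets and over $u$ gives
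\[
\sum_u\E\log_2\frac1{q_u(x)}\le\sum_{u,v}\P\big(\Gamma_u(x)\ne\Gamma_u(x^v)\big)\le2CN.
\]
Call $u$ \emph{ordinary} at $x$ if $q_u(x)\ge2^{-t}$ and $|\Gamma_u(x)|\le t$. On average, at most $(2C+\kappa(t))N/t$ vertices are not ordinary. The list of $u$ is the union of the $\Gamma_u(x)$ over the $x$ at which $u$ is ordinary; it has at most $t2^t$ members. Join two vertices in $F$ when each is on the list of the other. A vertex counted in \eqref{hull} is not ordinary or has a neighbor that is not. By \eqref{small}, the claim holds for large $t$.

\emph{Step 3: repairs avoid small sets.} Let $v$ be uniform in $[N]$ and independent of $(\bG,x)$, and let $U_L$ be the set of vertices within distance $L$ of $v$ in $G_x\cup G_{x^v}$. We claim that for each $L$ and $\eta>0$ there are $M$ and $F$, of the same kind as in Step 2, such that $U_L$ lies in the $L$-ball of $v$ in $F$ with probability at least $1-\eta$.

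Note first what this implies. Let $Q(x)\subset[N]$ be any set determined by $\bG$ and $x$. The vertex $v$ is independent of $(\bG,x)$. It is also independent of $(\bG,x^v)$, which has the same law. Hence the $L$-ball of $v$ in $F$ meets $Q(x)\cup Q(x^v)$ with probability at most $2(M+1)^L\E|Q(x)|/N$. Outside an event of probability
\begin{equation}\label{avoid}
\eta+2(M+1)^L\,\E|Q(x)|/N
\end{equation}
or less, $U_L$ therefore lies in that ball and misses $Q(x)\cup Q(x^v)$.

The claim is trivial for $L=0$. Suppose that $M$ and $F$ work for $L$ and $\eta/2$. Take $F'$ from Step 2 with $2(M+1)^L\gamma\le\eta/2$, and let $Q(x)$ be the set in \eqref{hull} for $F'$. By \eqref{avoid}, the graph $F\cup F'$ works for $L+1$ and $\eta$.

\emph{Step 4: the switch.} Fix $r$ and an integer $s>4C$, and put $L\doteq4rs$ and $t\doteq(2s+1)(4r+1)$. Let $Q(x)$ be the set of vertices of $G_x$ whose $(t+1)$-ball has $\mu_{t+1}$-probability zero. Along our subsequence, $\E|Q(x)|=o(N)$. Use \eqref{avoid} with $\eta=1/4$, together with Markov's inequality. For large $N$ there is an outcome with
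\[
\#(G_x\sd G_{x^v})\le s,\qquad U_L\cap\big(Q(x)\cup Q(x^v)\big)=\emptyset.
\]
Fix it, and assume by symmetry that $x_v=1$. Let $Y$ consist of $v$ and the ends of the edges of $G_x\sd G_{x^v}$, so that $|Y|\le2s+1$. Let $Z$ be the set of points of $Y$ that can be reached from $v$ by jumps within $Y$, each of distance at most $2r$ in $G_x\cup G_{x^v}$. Then $Z\subset U_L$, and no point of $Y\setminus Z$ is within distance $2r$ of $Z$. Let $A$ be the subgraph of $G_x$ induced on the vertices within distance $2r$ of $Z$, and define $B$ likewise from $G_{x^v}$ and $Z\setminus\{v\}$. A shortest path from $Z$ of length between $1$ and $2r$ uses no changed edge, and so does not start at $v$. Hence $A$ and $B$ have the same vertices apart from $v$, and they form an $r$-switch.

Each component of $A$ or $B$ is covered by at most $2s+1$ balls of radius $2r$ about core vertices, so it has diameter at most $t$. Its occurrence is therefore visible in the $(t+1)$-ball of any of its core vertices, in $G_x$ or $G_{x^v}$ respectively. That ball has positive $\mu$-probability because $Z\subset U_L$. Thus $\mu$ admits the switch.
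\end{proof}

\begin{proof}[Proof of Corollary \ref{degrees}]
In an undirected switch, the vertices outside the core have the same degrees in $A$ and $B$. The sums of the degrees over the two cores thus have equal parity. They have $|Z|$ and $|Z|-1$ terms, so
\begin{equation}\label{parity}
\text{some core vertex of $A$ or of $B$ has even degree.}
\end{equation}
A core vertex keeps its degree in any occurrence. The limit $\mu$ in the preceding proof has degree distribution $p$, so $p$ gives mass to an even integer.

Conversely, let $\mu$ be the local limit of the configuration model with loops and repeated edges erased. It is the Galton--Watson tree whose root has degree law $p$ and whose other vertices have the size-biased degree law \cite[Chapter 4]{vdH}. If $p_0>0$, it admits the trivial switch. If $p_d>0$ with $d\ge2$ even, let $A$ be the $(2r+1)$-ball of $v$ in the $d$-regular tree, and let $Z$ consist of $v$ and its neighbors. Form $B$ by removing $v$ and joining its neighbors in pairs. Every component of $A$ or $B$ occurs in the $d$-regular tree, and hence with positive $\mu$-probability. Theorem \ref{main} gives (i).

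In (ii), $\mu$ is a single block whose size has law $p$. The components of a switch that it admits are whole blocks, so $|A|-|B|=1$ forces the greatest common divisor to be $1$. Conversely, B\'ezout's identity gives two partitions, with permitted block sizes, of sets whose sizes differ by one. They form a switch with every vertex in the core. If the $H^m$ are taken to be partitions, every step of the construction yields partitions.
\end{proof}

The quantitative bound uses Fourier analysis on the cube. For a function $g$ with values in $\{0,1\}$, let $\hat g(I)$ be its Fourier--Walsh coefficients, and put $w(g)\doteq\sum_{|I|\ge2}\hat g(I)^2$. Three facts are needed; the first two are in \cite[Chapters 2--4]{OD}.
\begin{enumerate}
\item[(F1)] $\sum_v\P(g(x)\ne g(x^v))=4\sum_I|I|\,\hat g(I)^2$.
\item[(F2)] If the coordinates outside a set $D$ are frozen at uniformly random values, the restricted function $g'$ has $\E w(g')=\sum_{|I\cap D|\ge2}\hat g(I)^2$.
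\item[(F3)] (Friedgut, Kalai and Naor \cite{FKN}.) For an absolute constant $K_0$, one of the functions $0$, $1$, $x_v$, $1-x_v$ differs from $g$ with probability at most $K_0w(g)$.
\end{enumerate}

\begin{lemma}\label{extract}
For every system with degrees at most $\Delta$ and every $N$, there are absorbers $H$, which are disjoint unions of possible values of the $G_S$, with $\nu_r(H)$ arbitrarily close to $\bar\nu_r$ and
\[
s(H)\le4\bar c,\qquad\log\frac1{\theta(H)}\le K(1+\bar c).
\]
Here $K$ depends only on $r$ and $\Delta$.
\end{lemma}

\begin{proof}
\emph{Step 1: choosing a scale.} For $e\in[N]^2$, let $g_e(x)$ be the indicator of $e\in G_x$. By (F1), $\E\sum_{e,I}4|I|\hat g_e(I)^2=N\bar c$. Let $D$ contain each point of $[N]$ independently with probability $\delta=2^{-j}$. Then $\P(|I\cap D|\ge2)\le\min(1,|I|^24^{-j})$, and
\[
\sum_{j\ge1}2^j\min(1,|I|^24^{-j})\le4|I|.
\]
By (F2), for any integer $J\ge1$ there is a $j\le J$ for which the restrictions to $D$ satisfy
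\begin{equation}\label{scale}
\E\sum_ew(g'_e)\le\bar c\,\delta N/J.
\end{equation}
Let $\omega$ denote $\bG$, $D$ and the frozen coordinates. It takes finitely many values. Given $\omega$, the point $x$ ranges over a cube of dimension $|D|$.

\emph{Step 2: making the edits independent.} Given $\omega$, approximate each $g'_e$ by a function $h_e$ as in (F3). Define graphs on $[N]$ by $\tilde G_x\doteq\{e:h_e(x)=1\}$ and $F\doteq\{e:h_e\not\equiv0\}$, and let $\rho$ be the mean over $x$ of $\#(G_x\sd\tilde G_x)$. A vertex meets at most $\Delta'\doteq2\Delta+1$ edges of $G_x$. If it meets $d>4\Delta'$ edges of $F$, then on average it meets at least $d/2-\Delta'\ge d/4$ edges of $G_x\sd\tilde G_x$. At most $8\rho$ edges of $F$ meet such vertices. Reset $h_e$ to $0$ on those edges. Now every vertex meets fewer than $b\doteq4\Delta'+1$ edges of $F$, and by \eqref{scale},
\begin{equation}\label{error}
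\E\#(G_x\sd\tilde G_x)\le9K_0\bar c\,\delta N/J.
\end{equation}
For $v\in D$, let $E_v$ be the set of $e$ for which $h_e$ is $x_v$ or $1-x_v$, and let $Z_v$ consist of $v$ and the ends of these edges. Then $\tilde G_x\sd\tilde G_{x^v}=E_v$ for every $x$. The sets $E_v$ are disjoint, so each vertex lies in at most $b$ of the $Z_v$.

\emph{Step 3: most edits are switches.} Call $v\in D$ \emph{clean} at $x$ if no edge of $G_x\sd\tilde G_x$ meets a vertex within $F$-distance $2r$ of $Z_v$. Each such edge spoils at most $2b^{2r+1}$ values of $v$. Take $J\doteq\lceil144K_0b^{2r+1}(1+\bar c)\rceil$. By \eqref{error}, on average at most $\delta N/8$ points of $D$ are not clean at $x$.

Call $(x,v)$ \emph{good} if $v\in D$, $x_v=1$, $v$ is clean at both $x$ and $x^v$, and $\#(G_x\sd G_{x^v})\le4\bar c$. On average, $\delta N/2$ values of $v$ meet the first two conditions. Since $x\mapsto x^v$ exchanges the two halves of the cube, the third condition removes at most $\delta N/8$ of them. By Markov's inequality, so does the fourth. Hence
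\begin{equation}\label{good}
\E\,|\{v:(x,v)\text{ is good}\}|\ge\delta N/4.
\end{equation}
For a good pair, take the subgraphs induced within distance $2r$ of $Z_v$ in $G_x$ and of $Z_v\setminus\{v\}$ in $G_{x^v}$. By cleanliness they can be computed in $\tilde G_x$ and $\tilde G_{x^v}$, and $E_v\subset G_x\sd G_{x^v}$. In particular, the points of $Z_v\setminus\{v\}$ are present in both graphs. The two subgraphs differ exactly by the vertex $v$ and the edges $E_v$. They form an $r$-switch of size at most $4\bar c$, and both lie within $F$-distance $2r$ of $Z_v$.

\emph{Step 4: packing.} Let $H_\omega$ be the disjoint union of the $2^{|D|}$ graphs $G_x$. Each good pair gives two occurrences in $H_\omega$. If one of them meets an occurrence belonging to a good pair $(y,u)$, then $\{y,y^u\}$ contains $x$ or $x^v$, and $Z_u$ is within $F$-distance $4r$ of $Z_v$. There are at most $M\doteq2(8\bar c+1)b^{4r+1}$ such pairs, counting $(x,v)$ itself. We may therefore keep at least a fraction $1/M$ of the good pairs with all their occurrences disjoint.

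Let $H$ be a disjoint union of copies of the $H_\omega$, with multiplicities nearly proportional to $\P(\omega)2^{-|D|}$. As the proportions become exact, $\nu_r(H)\to\bar\nu_r$. By \eqref{good} and $\E|G_x|=N/2$, the density tends to a limit of at least $\delta/(2M)\ge2^{-J}/(2M)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{formula}]
Take a system allowed in the definition of $R$, with $c\doteq\limsup c_n<\infty$. For large $N$ we have $\bar c\le c+1$ and $\|\bar\nu_r-\nu\|<\e$, so Lemma \ref{extract} gives the first inequality. For the second, take an absorber allowed in the definition of $\Lambda$. Form four disjoint copies and retain the switches of one. This keeps $\nu_r$ and divides the density by four. Apply Lemma \ref{build} to the constant sequence, with $\lambda=\Delta+1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{odd}]
By \eqref{parity}, the proportion of vertices of even degree in an undirected absorber is at least its density. Lemma \ref{extract} with $r=1$ shows that the root has even degree with $\bar\nu_1$-probability at least $e^{-K(1+\bar c)}$. By the hypothesis and the concentration of the binomial law, this probability is $O(N^{-\gamma})$. Finally, $\bar c\le\max_{m\le N}c_m$.
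\end{proof}

\begin{proof}[Proof of Proposition \ref{upper}]
(i) Let the slots $1,\dots,|S|$ choose the vertices of $S$, independently of $(H_n)$, and transfer $H_{|S|}$ to $S$. By symmetry the bijection is uniform. To pass from $[n-1]$ to $[n]$, where $n\ge2$, add an item and then a chooser. By Lemma \ref{greedy} and symmetry, each old slot changes occupant with probability at most $2\log n/(n-1)$. An edge of $H_{n-1}$ is therefore moved with probability at most $4\log n/(n-1)$, at a cost of at most two. Since $\E\#H_{n-1}\le a(n-1)$, we get $c_n\le a+8a\log n$.

(ii) Take $H^m\to\mu$ with uniformly integrable degrees, as in the proof of Theorem \ref{main}, and add a positive but vanishing proportion of isolated vertices. These are occurrences of the trivial switch for every $r$ at once. Repeating the terms of the sequence often enough makes $\theta_n$ tend to zero as slowly as desired. Apply Lemma \ref{build}.
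\end{proof}

\begin{proof}[Proof of Theorem \ref{unmarked}]
Necessity follows from Corollary \ref{degrees}. Suppose that the support $\mathcal D$ of $p$ contains an even integer. Let $V_\ell$ be the set of nonnegative integer vectors $(m_d)_{d\in\mathcal D}$ with $\sum m_d=\ell$ and $\sum dm_d$ even. Uniformly over degree sequences of length $\ell$ with even sum and bounded entries of at least three, there are at least $\ell^{3\ell/2}e^{-O(\ell)}$ labelled graphs for large $\ell$ \cite{BC}, and a proportion tending to one are $3$-connected \cite{Wo} and have no nontrivial automorphism \cite{MW}. Hence there is an $\ell_0$ such that, for $\ell>\ell_0$, each vector in $V_\ell$ gives the degree counts of at least $2^\ell$ nonisomorphic graphs with these two properties. Increase $\ell_0$ so that $\ell_0p_d\ge7$ for all $d\in\mathcal D$.

Call the binary word $0^{\ell_0}1$ the \emph{marker}, and call a word \emph{complete} if the marker occurs at its end and nowhere else. A sequence of fair bits splits into independent complete words, the word $w$ having probability $2^{-|w|}$. Their lengths have exponential tails and take every value greater than $\ell_0$. We choose $m(w)\in V_{|w|}$ for the complete words so that
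\begin{equation}\label{mean}
\sum_w2^{-|w|}\big(m(w)-|w|p\big)=0.
\end{equation}
Take the words in order of length, and keep the partial sum through $w$ within $2\cdot2^{-|w|}$ of zero in every coordinate. If $\rho$ is the partial sum before $w$, then $y\doteq|w|p-2^{|w|}\rho$ has total $|w|$ and coordinates at least $3$. Round $y$ to an integer vector with the same total, moving each coordinate by less than one. If the degree sum is odd, move one unit from an odd degree to an even degree. The result $m(w)$ is within $2$ of $y$ in every coordinate, and the new partial sum is $2^{-|w|}(m(w)-y)$. This proves \eqref{mean}. For the other words longer than $\ell_0$, choose $m(w)\in V_{|w|}$ arbitrarily.

To the words $w$ longer than $\ell_0$, assign pairwise nonisomorphic $3$-connected graphs $H_w$ with degree counts $m(w)$ and no nontrivial automorphism. Number the vertices of $H_w$ from $1$ to $|w|$ so that the first and last are adjacent.

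Order $\N$ by independent uniform variables, and give each vertex an independent fair bit. If $|S|\le\ell_0+2$, let $G_S$ have no edges. Otherwise set aside the first and last vertices of $S$, read the bits of the interior vertices in order, and cut this word after every marker except the last. Each piece $w$ is longer than $\ell_0$. Lay $H_w$ along its vertices and remove the edge between its two ends. Then join the first vertex of each piece to its predecessor in $S$, and the last vertex to its successor. This defines a repair system with bounded degrees. Every interior vertex has the same degree as in its $H_w$, so the degree distribution tends to $p$ by \eqref{mean} and the law of large numbers.

The joining edges are exactly the bridges of $G_S$. From $G_S$ alone we can therefore find the pieces and their ends, and restore the removed edges. The isomorphism type of a restored piece gives its word, and the absence of automorphisms gives the position of each of its vertices. The bridges then give the order of $S$. An interior vertex of a subset of $S$ is interior in $S$, so $G_S$ determines $G_T$ for every $T\subset S$. The system is unmarked.

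Deleting vertex $n$ removes one letter from the word, at a position independent of the bits. Markers that do not contain this letter survive, and a new marker must straddle the gap. All changes thus lie between the second marker to the left and the second marker to the right, or the ends of the order if those markers do not exist. This interval has bounded expected length, so the cost is bounded.
\end{proof}

\begin{proof}[Proof of Proposition \ref{finite}]
For $T\subset[n]$, exchangeability and induction give $G_T=f_T(G_n)$ for a deterministic $f_T$. If $\tau$ permutes $[n]$ and preserves $T$, then $(\tau G_n,\tau G_T)$ has the law of $(G_n,G_T)$, so $\tau G_T=f_T(\tau G_n)$ almost surely. Hence every automorphism of $G_n$ that preserves $T$ restricts to an automorphism of $G_T$.

Let $q$ be the $\mu$-probability that the root has degree zero. Suppose that a finite graph $F$ with $j\ge2$ vertices has probability $a>0$, and fix a vertex $o$ of $F$. Identify each component of $G_n$ of this type with $F$. Let $T$ contain each vertex independently with probability $1/2$, and consider three disjoint subsets of $T$: the vertices that have degree zero in $G_n$ and a loop, those that have degree zero and no loop, and the copies of $o$ that are the only point of their component in $T$. Their sizes divided by $n$ converge in probability, and the limits sum to $q/2+2^{-j}a/j$.

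Two members of one subset are exchanged by the automorphism of $G_n$ that swaps their components. It preserves $T$, so their transposition is an automorphism of $G_T$. If a member of such a subset $U$ has a neighbor in $G_T$, that neighbor therefore has degree at least $|U|-1$. By uniform integrability, the largest degree is $o(n)$ in probability. Each subset of positive limiting density thus consists of vertices of degree zero in $G_T$, with probability tending to one. The proportion of such vertices in $G_T$ is then at least $q+2^{1-j}a/j-o(1)$. Since $G_T$ is distributed as a relabelled $G_{|T|}$, this proportion tends to $q$, a contradiction. The Erd\H{o}s--R\'enyi limit gives positive mass to a single edge.
\end{proof}

\end{document}
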